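# A Short Proof of Convergence with No-regret in Multiagent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Banerjee and Peng that their no-regret algorithm, $RV_{\sigma(t)}$, converges in self-play in positive games with a unique, completely mixed equilibrium. Their argument combines several estimates of the Kullback-Leibler divergence with a learning rate that is adjusted by watching the opponents. Ours rests on one elementary differential inequality and uses the schedule $\sigma(t)=\min\{1,\tau/t\}$, where $\tau$ is an explicit function of the four quantities that their theorem makes known to the agents. This schedule gives (a) convergence to best response against eventually stationary opponents, (b) regret $O(\log T)$ against arbitrary opponents, and (c) convergence to equilibrium at rate $O(1/t)$ in self-play. The proof also covers zero payoffs and equilibria that are not completely mixed. Like the original, it is in continuous time.

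## 1 Introduction

An agent that learns alongside other learners faces a changing environment, and what counts as success depends on who the others are. It should exploit opponents that stop adapting, reach an equilibrium with copies of itself, and avoid regret against everyone else. The last two goals are hard to combine. In the Shapley game, for instance, familiar no-regret learners fail to settle down [7].

Banerjee and Peng [1] address all three goals with $RV_{\sigma(t)}$, a replicator rule with a vanishing bias $\sigma(t)$ toward the agent's own equilibrium policy. Their main result, Theorem 10 of [1], concerns a game with strictly positive payoffs whose only equilibrium is completely mixed. It asserts that some continuous, nonincreasing schedule $\sigma(t)\to0$ drives all agents to that equilibrium. Each agent is assumed to know the largest payoff, the largest number of actions, the smallest equilibrium payoff and the number of agents.

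The present paper proves this theorem for the same dynamics, with a schedule computed from those four numbers alone. The idea is to divide an agent's total variation distance from equilibrium by the probability of one of its actions. One inequality for these ratios controls both the initial approach to equilibrium and the later decay of $\sigma$. The whole proof consists of Lemma 3 and the two steps of Theorem 4, and it uses no result of [1] or its predecessors.

Sections 2 and 3 cover notation and earlier work. Section 4 describes the algorithm and our schedule, section 5 contains the proofs, and section 6 concludes.

## 2 Multiagent Learning in Repeated Games

We consider $n\ge2$ agents who play one matrix game repeatedly, in continuous time. Agent $i$ has a finite action set $A_i$ and payoffs in $[0,\bar r_i]$. A *policy* $\pi_i$ is a probability distribution on $A_i$, and it is *completely mixed* if every action has positive probability. We write $\pi_{-i}$ for the policies of the other agents, $V_i(\pi_i,\pi_{-i})$ for the expected payoff of agent $i$, and $V_i(j,\pi_{-i})$ for the expected payoff of its action $j$.

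**Definition 1** *A policy $\pi_i$ is an $\epsilon$-best response to $\pi_{-i}$ if $V_i(\pi_i,\pi_{-i})\ge\max_jV_i(j,\pi_{-i})-\epsilon$. A profile $\pi^*$ is a Nash equilibrium if each $\pi_i^*$ is a $0$-best response to $\pi^*_{-i}$.*

The equilibrium payoff $V_i^*=V_i(\pi_i^*,\pi_{-i}^*)$ therefore satisfies

$$V_i(j,\pi^*_{-i})\le V_i^*\quad\text{for all }j,\qquad\text{with equality if }\pi_i^*(j)>0. \tag{1}$$

**Definition 2** *The regret of agent $i$ at time $T$ is*

$$Rg_i^T=\max_{k\in A_i}\int_0^T\big[V_i(k,\pi^t_{-i})-V_i(\pi_i^t,\pi^t_{-i})\big]\,dt.$$

## 3 Related Work

Bowling and Veloso [5] obtained convergence in $2\times2$ games by switching between a fast and a slow learning rate, and Bowling [6] combined this idea with no-regret. ReDVaLeR [2] applies such a switch to the replicator dynamics, with a constant $\sigma$. The decaying version $RV_{\sigma(t)}$ appears in [1] and again in [3, 4]. We have seen only the abstracts of [3, 4], so our comparison is with the proof in [1]. We know of no proof by other authors.

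That proof has five ingredients:

- a formula from [2] for the derivative of the Kullback-Leibler divergence (Lemma 1 there);
- a decrease estimate far from equilibrium, which builds on a proof in [2] (Lemma 7);
- a second decrease estimate near equilibrium (Lemma 8);
- a Pinsker-type inequality (Lemma 9);
- a differential inequality for $\sigma$, driven by the opponents' observed policies.

We replace the four lemmas by one, and the feedback rule by a formula. This also avoids two points at which the original argument needs more work. Its Lemma 7 requires *every* coordinate of a policy to be away from equilibrium, which need not hold along a trajectory. Its final step ensures $d\sigma/dt<0$, which alone does not give $\sigma\to0$.

We keep two ideas from [1]. One is the two-stage plan of holding $\sigma$ high and then letting it decay. The other is the observation that near equilibrium $\sigma$ need only exceed the relative error in the payoffs. Differentiating a ratio to cancel the average payoff is a standard device for replicator equations [11]. Following an extreme ratio of coordinates is familiar from Hilbert's projective metric [12], which suggested our potential function. We have not seen the potential itself used before.

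Other routes to equilibrium use different algorithms or outside help. Brown, Schneider and Vodrahalli [8] construct no-regret learners that follow an agreed equilibrium until they detect deviations. Zhang et al. [9] steer no-regret learners through a mediator, and Zino et al. [10] control replicator equations through an adaptive gain. These results do not concern the dynamics of $RV_{\sigma(t)}$.

## 4 Our Approach: $RV_{\sigma(t)}$ with an explicit schedule

As in [1], each agent knows its own portion $\pi_i^*$ of an equilibrium, can evaluate the current expected payoffs of its actions, and uses vanishing step sizes. When discussing a single agent $i$ we drop the index and write

$$x_j=\pi_i^t(j),\qquad p_j=\pi_i^*(j),\qquad V_j=V_i(j,\pi^t_{-i}).$$

Action $j$ is *overplayed* if $x_j>p_j$ and *underplayed* if $x_j<p_j$. The $RV_{\sigma(t)}$ dynamics start from $x_j(0)=1/|A_i|$ and are given by

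$$\dot x_j=x_j(u_j-\bar u),\qquad u_j=l_jV_j,\qquad \bar u=\sum_kx_ku_k, \tag{2}$$

where $l_j=1-\sigma(t)$ for overplayed actions and $l_j=1+\sigma(t)$ for underplayed ones.

**Definition 3 ($\sigma$-Schedule [1])** *A $\sigma$-schedule is a continuous, nonincreasing function $\sigma:[0,\infty)\to[0,1]$ with limit $0$.*

At a tie $x_j=p_j$ the rule in [1] is $l_j=1-\sigma$. Since (2) is discontinuous there, we allow *any* $l_j\in[1-\sigma,1+\sigma]$ at a tie. A *trajectory* is a locally absolutely continuous path of policies that satisfies (2), in this sense, for almost every $t$. Our results hold for every trajectory. They thus cover all solutions under the literal rule of [1], as well as Filippov solutions that slide along ties. Because $|u_j-\bar u|\le2\bar r_i$, trajectories are Lipschitz and $x_j(t)\ge x_j(0)e^{-2\bar r_it}>0$.

Self-play trajectories exist by the standard theorem on differential inclusions [13, §7]. It states that if $F$ is upper semicontinuous with nonempty compact convex values, then $\dot x\in F(t,x)$ has a solution from any initial point, which can be continued as long as it stays bounded. Here $F(t,x)$ is a linear image of the box of allowed rates, and $F$ is locally bounded with closed graph. Equation (2) preserves positivity and $\sum_jx_j=1$, so solutions stay bounded.

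The four quantities known to the agents are $n$ and

$$R=\max_i\bar r_i,\qquad m=\max_i|A_i|,\qquad v=\min_iV_i^*.$$

We exclude the trivial case $m=1$. For $v>0$, our schedule is

$$\sigma(t)=\begin{cases}1&t\le\tau,\\ \tau/t&t\ge\tau,\end{cases}\qquad\text{where}\quad\tau=\frac{m^{n-1}}{2v}\log\frac{2nmR}{v}. \tag{3}$$

It satisfies Definition 3. Since $n,m\ge2$ and $R\ge v$, we also have $v\tau\ge\log8>1$.

## 5 Analysis of $RV_{\sigma(t)}$

For completeness, sections 5.1 and 5.2 reprove the two guarantees of [1] that hold for every $\sigma$-schedule. The main proof, in section 5.3, does not depend on them.

### 5.1 Eventually stationary opponents

**Theorem 1** *Let agent $i$ follow any $\sigma$-schedule, and suppose that its opponents' policies are constant after some time. Then for every $\epsilon>0$ its policy is an $\epsilon$-best response at all sufficiently large times.*

**Proof:** Once the opponents have settled, let $k$ be a best action and let $j$ be any action with $V_j<V_k$. By (2), almost everywhere,

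$$\frac{d}{dt}\log\frac{x_j}{x_k}=u_j-u_k\le V_j-V_k+2\bar r_i\sigma(t).$$

The right side is eventually below a negative constant, so $x_j\le x_j/x_k\to0$. Hence the agent's expected payoff tends to $V_k$. □

### 5.2 No-regret property

**Theorem 2** *Under any $\sigma$-schedule and against arbitrary opponents,*

$$Rg_i^T\le\log|A_i|+2\bar r_i\int_0^T\sigma(t)\,dt=o(T).$$

*Under schedule (3), the integral equals $\tau(1+\log(T/\tau))$ for $T\ge\tau$.*

**Proof:** This is the argument of [1] with a pure action as comparator. For each $k$, equation (2) gives $\int_0^T(u_k-\bar u)\,dt=\log(x_k(T)/x_k(0))\le\log|A_i|$. Replacing every $u_j$ by $V_j$ changes the integrand by at most $2\bar r_i\sigma(t)$. The resulting bound is $o(T)$ because $\sigma(t)\to0$. □

### 5.3 Convergence in Self-play

For a single agent, define its total variation distance from equilibrium and its potential by

$$\delta=\sum_j(x_j-p_j)^+=\sum_j(p_j-x_j)^+,\qquad\qquad L=\delta\cdot\max_k\frac{p_k}{x_k}.$$

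Some ratio $p_k/x_k$ is at least $1$, so $|x_j-p_j|\le\delta\le L$ for all $j$. Also put

$$a=(1-\sigma)\max_jV_j,\qquad\qquad b=(1+\sigma)\min_{k:\,p_k>0}V_k.$$

Every overplayed action has $u_j\le a$, and every underplayed action has $u_k\ge b$. The functions $\delta$, $\delta/x_k$ and $L$ are locally Lipschitz in $t$. They are therefore differentiable almost everywhere, and bounds on their derivatives can be integrated.

**Lemma 3 (Ratio inequality)** *At almost every time at which $a\le b$,*

$$\frac{d}{dt}\,\frac{\delta}{x_k}\le(a-u_k)\,\frac{\delta}{x_k}\quad\text{for every action }k, \tag{4}$$

*and consequently*

$$\dot L\le-(b-a)L. \tag{5}$$

**Proof:** Fix a time $t>0$ at which $a\le b$, equation (2) holds, and $\delta$ and $L$ are differentiable. We use the following fact: if $f\ge g$ near $t$, $f(t)=g(t)$, and both are differentiable at $t$, then $\dot f(t)=\dot g(t)$. In particular, if $\delta(t)=0$ then both sides of (4) and (5) vanish.

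Otherwise, the sets $O$ and $U$ of actions overplayed and underplayed at time $t$ are nonempty. Keep these sets fixed. The sums $\sum_{j\in O}(x_j-p_j)$ and $\sum_{k\in U}(p_k-x_k)$ never exceed $\delta$, and both equal it at time $t$. Hence

$$\dot\delta=\sum_{j\in O}x_j(u_j-\bar u)=\sum_{k\in U}x_k(\bar u-u_k).$$

We claim that $\dot\delta\le(a-\bar u)\delta$. If $\bar u\ge a$, this follows from the first sum, since $u_j\le a$ on $O$ and $\sum_{j\in O}x_j\ge\delta$. If $\bar u<a$, the second sum is negative, since $u_k\ge b\ge a$ on $U$, while $(a-\bar u)\delta$ is positive.

The claim and (2) give (4):

$$\frac{d}{dt}\,\frac{\delta}{x_k}=\frac{\dot\delta-(u_k-\bar u)\delta}{x_k}\le(a-u_k)\frac{\delta}{x_k}.$$

Finally, let $k$ maximize $p_k/x_k$ at time $t$. Then $k\in U$, so $u_k\ge b$. Since $L\ge p_k\delta/x_k$ with equality at time $t$, multiplying (4) by $p_k$ gives (5). □

We can now prove the main result. Write $\delta_i$ and $L_i$ for the distance and potential of agent $i$.

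**Theorem 4** *Let $\pi^*$ be a Nash equilibrium of a game with nonnegative payoffs, and suppose $v=\min_iV_i^*>0$. Let all $n$ agents run $RV_{\sigma(t)}$ with their portions of $\pi^*$ and with the schedule (3), which depends only on $R$, $m$, $v$ and $n$. Then every trajectory converges to $\pi^*$. More precisely, with $c=v/(2nR)$,*

$$\|\pi_i^t-\pi_i^*\|_\infty\le L_i(t)<\frac{c\,\tau}{t}\qquad\text{for all }i\text{ and all }t\ge\tau.$$

**Proof:** Step 1 establishes the bound at time $\tau$, and Step 2 shows that it persists.

**Step 1:** On $[0,\tau]$ we have $\sigma=1$, so $a=0\le b$ for every agent. By (4), each ratio $\delta/x_k$ is nonincreasing. At time $0$ the policy is uniform and at least one action is not overplayed, so $\delta\le(|A_i|-1)/|A_i|$. Thus $\delta/x_k\le m-1$ throughout $[0,\tau]$. It follows that $L(0)<m$ and that

$$p_k\le x_k+\delta\le m\,x_k\qquad\text{for all }k.$$

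Since this holds for every agent, each joint action of an agent's opponents has at least $m^{-(n-1)}$ times its equilibrium probability. Payoffs are nonnegative, so (1) gives $V_k\ge v/m^{n-1}$ whenever $p_k>0$. Hence $b-a\ge2v/m^{n-1}$, and (5) yields

$$L_i(\tau)<m\,e^{-2v\tau/m^{n-1}}=c\qquad\text{for all }i.$$

**Step 2:** Suppose the bound fails, and let $t_1>\tau$ be the first time after $\tau$ at which $\max_i tL_i(t)=c\tau$. On $[\tau,t_1]$ every agent $q$ has $\delta_q\le L_q\le c\sigma$.

Payoffs lie in $[0,R]$, so replacing $\pi_q^*$ by $\pi_q^t$ changes an expected payoff by at most $R\delta_q$. Making this replacement for one opponent at a time gives, for every agent $i$ and action $j$,

$$|V_j-V_i(j,\pi^*_{-i})|\le nRc\,\sigma=\frac{v\sigma}{2}.$$

Together with (1), this gives

$$b-a\ \ge\ (1+\sigma)\Big(V_i^*-\frac{v\sigma}2\Big)-(1-\sigma)\Big(V_i^*+\frac{v\sigma}2\Big)\ =\ (2V_i^*-v)\,\sigma\ \ge\ \frac{v\tau}{t}\ \ge\ \frac1t.$$

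By (5), $\dot L_i\le-L_i/t$ almost everywhere on $[\tau,t_1]$, so $tL_i(t)$ is nonincreasing there. Thus $t_1L_i(t_1)\le\tau L_i(\tau)<c\tau$ for all $i$, which contradicts the choice of $t_1$. □

Theorem 10 of [1] is a special case. Strictly positive payoffs give $v>0$, and when the equilibrium is unique the agents necessarily hold portions of the same $\pi^*$.

Theorem 4 also applies, without shifting payoffs, to both games tested experimentally in [1]. One has a unique partially mixed equilibrium. The other is the Shapley game with payoffs $0$ and $1$, for which $n=2$, $m=3$, $R=1$, $v=1/3$ and $\tau=\frac92\log36\approx16.1$.

Those experiments start from nonuniform policies, and the proof covers such starts too. Uniformity was used only to get $\delta/x_k\le m-1$ at time $0$. This holds for any completely mixed start once $m$ in (3) is enlarged so that all initial probabilities are at least $1/m$, because then $\delta\le1-1/m$.

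## 6 Conclusion

We have derived the self-play convergence theorem for $RV_{\sigma(t)}$ from one inequality for the ratios $\delta/x_k$. While $\sigma=1$, it keeps every action's probability above a fixed fraction of its equilibrium value, which forces exponential progress. Afterwards it makes the error bound shrink as fast as $\sigma(t)=\tau/t$. The schedule is fixed before play and has logarithmic regret. Two restrictions of the original theorem remain: time is continuous, and the agents aim at the same equilibrium. Fixed step sizes, and agents holding portions of different equilibria, are not treated here.
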